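# Mixed Reference Labels for Cost-Sensitive Multi-Label Classification

Claude

*Autonomous unpublished manuscript*

**Abstract**

Progressive random $k$-labelsets (PRAkEL) learns $k$ of the $K$ labels at a time, with the other labels frozen at a reference vector. Its known guarantees bound the cost but not the regret. We ask what any choice of references can achieve. Deterministic references are inconsistent for F1 loss for every $k<K$. In contrast, we show that a coin flip between two references makes single-label sub-problems consistent for every bounded cost. Moreover, the errors merely add: if the sub-problems of label $l$ are solved within $\delta_l$, the regret is at most $\sum_l\delta_l$ plus an arbitrarily small term. The constant is optimal, and larger labelsets hardly help, since the best regret ratio lies between $K-k+1$ and $K$. For F1 loss, the number of sub-problems must be exponential in $K$ if the references ignore the true labels, and can be polynomial otherwise.

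**Keywords:** multi-label classification, cost-sensitive learning, labelset, reference label, regret

## 1. Introduction

In cost-sensitive multi-label classification (CSMLC), a learner predicts $K$ binary labels and pays a cost that need not decompose over them. Wu and Lin (2017) handle such costs with *reference labels*. Their method, PRAkEL, prices a prediction on a small labelset by completing it with a reference vector. They study two references, the true labels and the current prediction. For the latter, with disjoint labelsets and monotone costs, they bound the training cost by $K/k$ times the mean cost of the sub-problems.

When the labels are noisy, even optimal base classifiers have large costs, and such a bound says little. The relevant quantity is then the *regret*, the excess over the best achievable cost. Can the references be chosen so that small regret on the sub-problems forces small regret overall? If so, is the factor still $K/k$?

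There are two obstacles. A sub-problem compares only nearby label vectors, so it appears to certify only local optimality. Also, a classifier reveals which choice is better but not by how much, so its answers cannot simply be added along a path.

In Section 4, we overcome both obstacles by drawing the reference from two candidates and replacing the majority vote with a fixed-point decoder. Single-label sub-problems then give regret ratio $K$ for every bounded cost. In Section 5, we show that the coin is necessary and that $K$ is the exact optimum for $k=1$. It is also asymptotically optimal for all $k=o(K)$. These results concern the information carried by the sub-problems. We do not give an efficient implementation of the decoder.

## 2. Problem Setup

Let $\mathcal Y=\{0,1\}^K$. We identify bit vectors with sets and write $|h|$ for the number of ones. An example $(x,y,c)$ consists of an instance, a label vector and a cost function $c\colon\mathcal Y\to[0,1]$. Following Wu and Lin, $c$ is *normal* if $c(y)=0$ and correcting a bit never increases it. A loss $L$ defines the costs $c=L(y,\cdot)$. F1 loss is $1-2|y\cap h|/(|y|+|h|)$, and is zero when $y=h=\mathbf 0$.

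Let $R(h)=\mathrm E[c(h)\mid x]$. A possibly random prediction $G$ has regret
$$\operatorname{reg}(x)=\mathrm E\,R(G)-\min_h R(h).$$

A *sub-problem* consists of a labelset $S$ and a rule that draws a reference $\tilde y$ given $(x,y)$. The cost of $z\in\{0,1\}^S$ is
$$c'(z)=c(z\cup\tilde y[S^c]).$$
The reference is *deterministic* if it is a function of $(x,y)$, and *blind* if its distribution does not depend on $y$. A base learner returns a classifier for the $m$-th sub-problem. Its value $z_m$ at $x$ is the *answer*, and has regret
$$r_m(x)=\mathrm E[c'(z_m)\mid x]-\min_z\mathrm E[c'(z)\mid x].$$
Shifting the costs of an example by a constant changes no regret.

A *reduction* poses a bounded number of sub-problems. Its reference rules and its prediction at $x$ may depend on the earlier answers at $x$ and on private coins. It has no other access to the data. Both uniformly weighted versions of PRAkEL are reductions with deterministic references.

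A number $\rho$ is an *attainable ratio* if, for every $\varepsilon>0$, some reduction guarantees
$$\operatorname{reg}(x)\le\rho\delta+\varepsilon$$
for all distributions, all $\delta\ge0$, and all base learners whose answers satisfy $r_m(x)\le\delta$. Let $\rho(K,k)$ be the infimum of the ratios attainable with labelsets of size at most $k$.

## 3. Related Work

RAkEL (Tsoumakas and Vlahavas, 2007) votes over random labelsets without using costs, and PRAkEL adds the transformation above. The closest guarantees for such local sub-problems come from learning to search (Daumé et al., 2009), where a roll-out plays the role of a reference. In particular, LOLS (Chang et al., 2015) already flips a coin between two roll-outs. It bounds a convex combination of the regret to a given policy and the regret to one-step deviations. Our comparator is the global optimum.

Consistency is known for other kinds of sub-problems. The filter tree (Beygelzimer et al., 2009), which Li and Lin (2014) adapt to CSMLC, compares label vectors that may differ everywhere. Calibrated surrogates (Zhang et al., 2020; Mao et al., 2024) learn real-valued scores. Neither approach determines what reference labels can achieve.

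Several of our tools come from elsewhere. Reading a number from the point where a classifier changes its answer is the idea of probing (Langford and Zadrozny, 2005). Morris and Ui (2004) characterize the payoff information contained in exact best responses to all beliefs. Random orders of switches, with one constraint per player, appear as *sequential obedience* in supermodular games (Morris et al., 2024). Lemma 2 is an existence result of this kind that needs no supermodularity and serves all targets with one lottery, in the spirit of maximal lotteries (Fishburn, 1984). Its proof combines shared exponential clocks (Buchbinder et al., 2013) with the fixed-point argument for market equilibria (Debreu, 1959). Theorem 4 uses the determinant argument for barycentric spanners (Awerbuch and Kleinberg, 2008).

To our knowledge, no global regret bound for general costs was previously known for reference-label sub-problems.

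## 4. Proposed Method

### 4.1. Framework

All labelsets in this section are singletons. Fix $x$, an integer $T\ge1$ and $\varepsilon=2^{-T}$. For a label $l$, let $A=\{0,1\}^{K-1}$ be the set of assignments to the other labels, and define
$$D_l(a)=R(1\cup a)-R(0\cup a)\in[-1,1].$$
We write $f(\mu)$ for the mean of a function $f$ under a distribution $\mu$. The mixture that draws $b$ with probability $t$, and $a$ otherwise, is denoted by $[a,b]_t$.

Let $\delta_l$ be the largest $r_m(x)$ among the sub-problems of label $l$. Under a reference distribution $\mu$, the answer $0$ implies $D_l(\mu)\ge-\delta_l$, and the answer $1$ implies $D_l(\mu)\le\delta_l$.

We summarize the answers for each label in a *table*. This is a partition $A=A_0\cup A_1$ together with numbers $t_{ab}\in[0,1]$ for $a\in A_0$ and $b\in A_1$. A function $f$ *fits* the table within $\eta$ if
$$f\ge-\eta\ \text{ on }A_0,\qquad f\le\eta\ \text{ on }A_1,\qquad |f([a,b]_{t_{ab}})|\le\eta\ \text{ on }A_0\times A_1.$$

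### 4.2. Defining Reference Label Vectors

Suppose that references $a$ and $b$ receive the answers $0$ and $1$. To *bisect* them, we pose $T$ sub-problems with references $[a,b]_t$. Each step halves an interval of values of $t$, keeping the answer $0$ at its left end and $1$ at its right end. The final interval has length $\varepsilon$. Since $t\mapsto D_l([a,b]_t)$ is $2$-Lipschitz, its midpoint satisfies
$$|D_l([a,b]_t)|\le\delta_l+\varepsilon. \tag{1}$$

**Algorithm 1: Training.** For each label $l$:

1. Pose one sub-problem for every constant reference $a\in A$. Let $A_i$ contain the references answered $i$.
2. Bisect every pair $(a,b)\in A_0\times A_1$, and let $t_{ab}$ be the midpoint.

To serve all instances at once, we reserve $T$ sub-problems for every unordered pair. An instance at which the two answers agree uses either reference and ignores the results. There are at most $K4^KT$ sub-problems. By (1), each $D_l$ fits its table within $\delta_l+\varepsilon$.

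### 4.3. Combining the Base Classifiers

We first turn each table into a score. Let $\mathcal F$ be the set of functions $f\colon A\to[-1/\varepsilon,1/\varepsilon]$ that fit the table within $1$. This set is compact and contains zero. Define
$$u(a)=\max_{f\in\mathcal F}f(a)\quad(a\in A_0),\qquad u(b)=\min_{f\in\mathcal F}f(b)\quad(b\in A_1). \tag{2}$$
No knowledge of $\delta_l$ is needed. The decoder rests on two lemmas.

**Lemma 1** *Suppose that $D\colon A\to[-1,1]$ fits the table within $\eta\ge\varepsilon$. Then for every distribution $\mu$ on $A$ and each $\sigma\in\{-1,1\}$,*
$$\sigma D(\mu)\le\eta\max\{1,\ 2+\sigma u(\mu)\}.$$

**Proof** See Appendix A. ■

Now consider a random vector $G\in\mathcal Y$ and random orderings $(\pi_h)_{h\in\mathcal Y}$ of the labels, all jointly distributed. We walk from $G$ to $h$ by overwriting the labels in the order $\pi_h$. Let $V_{l,h}$ be the state of the other labels when $l$ is reached. Put
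$$w_{l,h}=\Pr(G[l]\ne h[l]),\qquad \sigma_{l,h}=1-2h[l].$$
If $w_{l,h}>0$, let $\mu_{l,h}$ be the distribution of $V_{l,h}$ given $G[l]\ne h[l]$.

**Lemma 2** *For any functions $u_1,\dots,u_K\colon A\to\mathbb R$, there is a joint distribution of $G$ and $(\pi_h)$ such that*
$$\sigma_{l,h}\,u_l(\mu_{l,h})\le2-4w_{l,h}$$
*for all $l$ and $h$ with $w_{l,h}>0$.*

**Proof** See Appendix A. ■

**Algorithm 2: Prediction.** Form the $K$ tables at $x$, compute their scores by (2), and draw $G$ from a distribution given by Lemma 2.

Only finitely many answer sequences exist, so one such distribution can be fixed in advance for each.

**Theorem 3** *If each $D_l$ fits its table within $\eta_l\ge\varepsilon$, then Algorithm 2 has $\operatorname{reg}(x)\le\sum_l\eta_l$. In particular, for every distribution and every base learner, Algorithms 1 and 2 satisfy*
$$\operatorname{reg}(x)\le\sum_{l=1}^K\delta_l+K\varepsilon.$$

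**Proof** Let $h$ minimize $R$, and omit it from the subscripts. Overwriting label $l$ lowers $R$ by $\sigma_lD_l(V_l)$ if $G[l]\ne h[l]$, and changes nothing otherwise. Summing over the labels with $w_l>0$ and applying Lemmas 1 and 2 in turn,
$$
\begin{aligned}
\mathrm E\,R(G)-R(h)&=\sum_l w_l\,\sigma_lD_l(\mu_l)\\
&\le\sum_l\eta_l\,w_l\max\{1,\ 2+\sigma_lu_l(\mu_l)\}\\
&\le\sum_l\eta_l\max\{w_l,\ 4w_l(1-w_l)\}\ \le\ \sum_l\eta_l. \qquad\blacksquare
\end{aligned}
$$

Averaging over $x$ bounds the overall regret by $\sum_m\mathrm E\,r_m(x)+K\varepsilon$. Theorem 5 of Wu and Lin bounds the cost by the sum of the sub-problem costs. Theorem 3 is its counterpart for regret, and it does not assume normality.

### 4.4. Analysis of the Number of Sub-problems

Algorithm 1 uses exponentially many sub-problems, all with blind references. For losses of low rank, access to the true labels removes the exponential dependence.

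**Theorem 4** *Let $L\colon\mathcal Y\times\mathcal Y\to[0,1]$ be a known loss whose matrix has rank $d\ge1$. There is a reduction with $O(KdT^2)$ single-label sub-problems, each mixing at most two deterministic references, such that*
$$\operatorname{reg}(x)\le6(d+2)\sum_l(\delta_l+\varepsilon).$$

**Proof** Fix $l$, and put $D=D_l$, $\eta=\delta_l+\varepsilon$ and $\kappa=2(d+2)\eta$. By Theorem 3, it suffices to build a table that $D$ fits within $3\kappa$.

Identify a reference $a$ with the vector $(L(y,1\cup a)-L(y,0\cup a))_{y\in\mathcal Y}$. Mixtures become convex combinations, and $D$ becomes a linear functional. Let $a^+$ and $a^-$ be the coordinatewise maximum and minimum over $A$. Both are realized by references that depend on $y$, and
$$D(a^-)\le D(a)\le D(a^+)\qquad(a\in A).$$
Pose these two references. If $a^-$ is answered $0$, take $A_0=A$. Otherwise, if $a^+$ is answered $1$, take $A_1=A$. In the remaining case, bisection gives $\alpha\in(0,1)$ and $\beta=1-\alpha$ with
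$$|\beta D(a^+)+\alpha D(a^-)|\le\eta.$$

The vectors in $A\cup\{a^+,a^-\}$ span a space of dimension $n\le d+2$. Choose $n$ of them with the largest absolute determinant and multiply each by $\varepsilon$. This gives a basis on which $|D|\le\eta$, a property we will maintain. Call a vector *small* if its coordinates in the current basis lie in $[-2,2]$. Small vectors satisfy $|D|\le\kappa$.

Suppose that some $a\in A$ has no small point on either segment $[a^+,a]$ or $[a,a^-]$. Pose $a$, and bisect the segment whose ends have different answers. The resulting point has $|D|\le\eta$ and a coordinate of absolute value above $2$. Substitute it for the corresponding basis vector. The absolute determinant more than doubles, and by multilinearity it never exceeds $\varepsilon^{-n}$ times its initial value. Hence no such $a$ remains after at most $nT$ rounds of $T+1$ sub-problems.

Put $a$ in $A_0$ if $[a,a^-]$ contains a small point, and in $A_1$ otherwise. Since $D$ is nonincreasing along both segments, $D\ge-\kappa$ on $A_0$ and $D\le\kappa$ on $A_1$.

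For $a\in A_0$, some $t\le\alpha$ satisfies $|D([a,a^-]_t)|\le\kappa$. Indeed, if the small point has $t>\alpha$, then
$$-\kappa\le D([a,a^-]_\alpha)\le D([a^+,a^-]_\alpha)\le\kappa.$$
Rescaling, and arguing symmetrically for $b\in A_1$, we obtain known numbers $v\in[0,\alpha]$ and $w\in[0,\beta]$ with
$$|\beta D(a)+vD(a^-)|\le\kappa(\beta+v),\qquad|\alpha D(b)+wD(a^+)|\le\kappa(\alpha+w).$$
Now
$$
\begin{aligned}
wD(a)+vD(b)={}&\frac w\beta\big(\beta D(a)+vD(a^-)\big)+\frac v\alpha\big(\alpha D(b)+wD(a^+)\big)\\
&-\frac{vw}{\alpha\beta}\big(\beta D(a^+)+\alpha D(a^-)\big).
\end{aligned}
$$
Each term has absolute value at most $\kappa(v+w)$; for the last one, use $1/(\alpha\beta)=1/\alpha+1/\beta$. Thus $t_{ab}=v/(v+w)$ completes the table. If $v=w=0$, any $t_{ab}$ works. ■

For $h\ne\mathbf 0$, the F1 score equals $\sum_{l,s=1}^K\frac{2y[l]}{|y|+s}\,h[l]\,[\![\,|h|=s\,]\!]$, the decomposition underlying Dembczyński et al. (2011). Hence $d\le K^2+2$, and $O(K^3T^2)$ sub-problems suffice for F1 loss.

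## 5. Lower Bounds

All constructions below use a single instance $x$ and allow any decoder.

### 5.1. Deterministic References

**Theorem 5** *Let $k<K$. For every reduction with deterministic references and labelsets of size at most $k$, there are a distribution and optimal answers for which the F1 regret is at least $\frac{K-k}{2(K+k)}$.*

**Proof** Let $y=\mathbf 0$ with probability $p$, and $y=\mathbf 1$ otherwise. Consider $p=1$ and $p=p_0=2k/(K+3k)$. Against $\mathbf 1$, a prediction with $t$ ones scores $f(t)=2t/(K+t)$, which is increasing and concave. Note that $p_0=(1-p_0)f(k)$.

If the reference used for $y=\mathbf 0$ is nonzero outside $S$, then the all-ones answer is optimal for both values of $p$. Otherwise the all-zeros answer is optimal for both, since any other answer loses $p$ and gains at most $(1-p)f(k)\le p$. The two problems can therefore receive identical answers.

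Let $q$ be the probability of predicting $\mathbf 0$. The regret is $1-q$ for $p=1$ and at least $q(1-2p_0)$ for $p=p_0$. The larger of these is at least $(1-2p_0)/(2-2p_0)$, as claimed. ■

### 5.2. Larger Labelsets

For $Q\colon\mathcal Y\to\mathbb R$, an answer $z$ on $S$ and a distribution $\mu$ on the other labels, write $Q(z,\mu)=\mathrm E_{a\sim\mu}Q(z\cup a)$.

**Lemma 6** *Fix a family of permitted labelsets and functions $Q,\phi\colon\mathcal Y\to\mathbb R$, where both $\mathbf 0$ and $\mathbf 1$ minimize $Q$. Suppose that, for every permitted $S$ and every $\mu$, the values of $\phi(\cdot,\mu)$ at any two minimizers of $Q(\cdot,\mu)$ differ by at most $1$. Then every attainable ratio is at least $\phi(\mathbf 1)-\phi(\mathbf 0)$, even for normal costs.*

**Proof** See Appendix A. ■

**Theorem 7** *For $1\le k\le K$,*
$$K-k+1\le\rho(K,k)\le K.$$
*If only the blocks of a fixed partition into $K/k\ge2$ labelsets of size $k$ are permitted, every attainable ratio is at least $(2^k-1)K/k$. Both lower bounds hold for normal costs.*

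**Proof** The upper bound is Theorem 3. For the first lower bound, put $n=K-k$ and
$$Q(h)=\sum_l\tau_lh[l]-\frac{|h|^2}2,\qquad\phi(h)=\sum_{l\le n+1}h[l].$$
For a sufficiently small $\zeta>0$, the weights are
$$\tau_l=l-\tfrac12+\zeta l\quad(l\le n),\qquad\tau_l=\bar\tau=n+\frac k2-\frac{\zeta n(n+1)}{2k}\quad(l>n).$$
Thus $\tau_1<\dots<\tau_n<\bar\tau$. The minimum of $Q$ over $|h|=j$ equals $\zeta j(j+1)/2$ for $j\le n$. It is concave for $n\le j\le K$ and vanishes at $j=K$. Hence $\mathbf 0$ and $\mathbf 1$ minimize $Q$.

Let $S$ consist of labels $l_1<\dots<l_p\le n$ and $q$ labels above $n$, with $p+q\le k$. If the reference has $r$ ones on average, then up to a constant,
$$Q(z,\mu)=\sum_{l\in S}(\tau_l-r)z[l]-|z|^2/2.$$
A minimizer takes labels in order of increasing weight. By strict concavity, it takes all or none of the last $q$ labels. All minimizers therefore lie on the chain
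$$\emptyset,\ \{l_1\},\ \dots,\ \{l_1,\dots,l_p\},\ S,$$
whose last step is omitted if $q=0$. The $i$-th step changes $Q(\cdot,\mu)$ by a positive multiple of $s_i-r$, where
$$s_i=l_i-i+\zeta l_i\quad(i\le p),\qquad s_{p+1}=\bar\tau-p-q/2.$$
These numbers increase strictly. For the last comparison, $p\ge1$ gives $q\le k-1$, so $s_{p+1}-s_p\ge1/2-O(\zeta)$. Consequently there are at most two minimizers, and they are consecutive on the chain. Each step changes $\phi$ by at most $1$, so Lemma 6 gives the bound $n+1$.

For a fixed partition, read the $i$-th block as an integer $z_i\in\{0,\dots,2^k-1\}$. Take $Q=\sum_{i<j}(z_i-z_j)^2$ and $\phi=\sum_iz_i$. Each $Q(\cdot,\mu)$ is a strictly convex quadratic in one integer, so its minimizers differ by at most $1$. Lemma 6 applies again. ■

The fixed partition is precisely the setting in which Wu and Lin obtain the factor $K/k$ for cost. For regret, the factor is at least $2^k-1$ times larger.

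### 5.3. Blind References

**Theorem 8** *Let $16$ divide $K$ and let $k\le2^{-13}K$. Suppose that a reduction with blind references and labelsets of size at most $k$ has F1 regret below $1/5$ whenever its answers are optimal. Then it poses $e^{\Omega(K)}$ sub-problems.*

**Proof** Choose a uniformly random set $B$ of $s=K/16$ labels. Let $y=B$ with probability $2/3$, and $y=\mathbf 1$ otherwise. Call a set $v$ *typical* if
$$|v\cap B|\le|v|/16+2^{-13}K.$$
For fixed nonempty $v$, the bound of Hoeffding (1963) for sampling without replacement gives $\Pr(|v\cap B|>|v|/16+\lambda)\le e^{-2\lambda^2/|v|}$. So every fixed set is atypical with probability at most $\theta=\exp(-2^{-25}K)$.

Let $|h|=t<K$ and $j=|h\cap B|$. Adding a label to $h$ raises its expected F1 score by at least
$$\frac{2K}{3(K+t)(K+t+1)}-\frac{4j}{3(s+t)(s+t+1)}. \tag{3}$$
Since $j\le t$ and $(s+t)^2\ge4st$, this is always at least $-6/K$.

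Suppose that $h$ consists of a typical set and at most $k$ further labels. With $\tau=t/K$, we have $j/K\le\tau/16+2^{-12}$. The ratio of the second term of (3) to the first is then at most
$$2\Big(\frac\tau{16}+2^{-12}\Big)\Big(\frac{1+\tau}{1/16+\tau}\Big)^2\le2\Big(\frac{25}{64}+\frac1{16}\Big)=\frac{29}{32}.$$
The bound $25/64$ uses $(1/16+\tau)^2\ge\tau/4$ for $\tau\le1/4$, and $(1+\tau)^2/\tau\le25/4$ for $1/4\le\tau\le1$. The first term of (3) is at least $1/(6K)$, so the gain is at least $1/(64K)$.

Because $399/64>6$, the all-ones answer is optimal whenever the reference outside $S$ is atypical with probability at most $1/400$. For a fixed reference distribution, Markov's inequality shows that this condition fails for at most a fraction $400\theta$ of the sets $B$.

Let the base learner answer optimally, preferring all ones. Fix the coins of the reduction and simulate it with all-ones answers. This yields $M$ reference distributions and a prediction, all independent of $B$. With probability at least $1-(400M+1)\theta$, the simulation is the actual run and the prediction is typical.

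A typical prediction scores at most $\frac23\cdot\frac18+\frac13=\frac5{12}$, whereas $B$ scores at least $\frac23$. The regret averaged over $B$ is thus at least $\frac14\big(1-(400M+1)\theta\big)$. It is below $1/5$ only if $400M+1>1/(5\theta)$. ■

## 6. Conclusion

Reference labels support consistent learning of every bounded cost once two references may be mixed. The optimal regret ratio is exactly $K$ for single labels, and labelsets of size $k$ reduce it by at most $k-1$. For F1 loss, letting the references depend on the true labels reduces the number of sub-problems from exponential to polynomial. The exact ratio for $1<k<K$ and an efficient decoder remain open.

## Appendix A. Proof

**Proof of Lemma 1** Negating all functions and exchanging $A_0$ with $A_1$ reduces the claim to $\sigma=1$. Put $f=D/\eta\in\mathcal F$, and suppose that $s=f(\mu)>1$. We must show that $u(\mu)\ge s-2$.

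It suffices to check this at each vertex $\mu'$ of the polytope of distributions with $f(\mu')\ge s$. Such a vertex is either a point mass at some $a$ with $f(a)\ge s$, or a mixture $[a,b]_r$ with $f(a)>s>f(b)$ and $f(\mu')=s$. In both cases $a\in A_0$, because $f\le1$ on $A_1$. Since $u\ge f$ on $A_0$, only a mixture with $b\in A_1$ needs attention.

Let $t=t_{ab}$. As $f([a,b]_t)\le1<s$, we have $r<t$. Choose $f'\in\mathcal F$ with $f'(b)=u(b)$. Then $f'(a)\le u(a)$, so
$$u([a,b]_t)\ge f'([a,b]_t)\ge-1\ge f([a,b]_t)-2.$$
Along the segment, $u-f$ is affine, nonnegative at $0$, and at least $-2$ at $t$. It is therefore at least $-2$ at $r$. ■

**Proof of Lemma 2** For a joint distribution $P$ of $G$ and $(\pi_h)$, define
$$m_{l,h}(a)=P(G[l]\ne h[l],\ V_{l,h}=a).$$
Let $\nu=(\nu_1,\dots,\nu_K)$ be a tuple of distributions on $\mathcal Y$. Let $\Gamma(\nu)$ be the set of $P$ satisfying the balance equations
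$$\sum_h\nu_l(h)\,\sigma_{l,h}\,m_{l,h}(a)=0\qquad\text{for all }l\text{ and }a. \tag{4}$$
Each $\Gamma(\nu)$ is convex, and $\Gamma$ has a closed graph.

*Step 1: $\Gamma(\nu)$ is nonempty.* By compactness, it suffices to treat a dense set of $\nu$. Assume that all entries are positive and that
$$\nu_l(g)/\nu_l(h)\ne\nu_j(g)/\nu_j(h)\qquad(l\ne j,\ g\ne h). \tag{5}$$
Draw independent unit exponential variables $E=(E_g)_{g\in\mathcal Y}$. The *winner* for label $j$ is the $g$ minimizing $E_g/\nu_j(g)$. Let $\Phi_j(E)$ be the $j$-th bit of this winner, and set $G=\Phi(E)$.

A target $h$ wins for label $j$ when $E_h$ is below
$$\theta_j=\nu_j(h)\min_{g\ne h}E_g/\nu_j(g).$$
By (5), these thresholds are almost surely distinct. Let $\pi_h$ list the labels in decreasing order of $\theta_j$.

Suppose that $g\ne h$ wins for label $l$, so that $E_h>\theta_l$. Obtain $E'$ from $E$ by lowering $E_h$ to $\theta_l$. At $E'$, the labels preceding $l$ in $\pi_h$ have winner $h$, and those following $l$ keep their winners. Hence $V_{l,h}=\Phi_{-l}(E')$.

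Put $X_f=E_f/\nu_l(f)$ for $f\in\mathcal Y$. These are independent exponentials with rates $\nu_l(f)$, and $E'$ corresponds to replacing $X_h$ by $X_g$. Conditioning on $X_g=t$ gives
$$\Pr(g\text{ wins for }l,\ V_{l,h}=a)=\nu_l(g)\,I(g,h,a),$$
where
$$I(g,h,a)=\int_0^\infty e^{-(\nu_l(g)+\nu_l(h))t}\,p_t\,dt.$$
Here $p_t$ is the probability that $X_f>t$ for all $f\notin\{g,h\}$ and that $\Phi_{-l}=a$ when $X_g$ and $X_h$ are both set to $t$. By (5), the other labels almost surely have unique winners at that point.

The integral is symmetric in $g$ and $h$. The left side of (4) equals
$$\sum_{g,h:\ g[l]\ne h[l]}\sigma_{l,h}\,\nu_l(g)\nu_l(h)\,I(g,h,a),$$
and its terms cancel in pairs.

*Step 2: the fixed point.* Put $q_l=P(G[l]=1)$ and
$$Z_{l,h}(P)=\sigma_{l,h}\sum_am_{l,h}(a)\big(u_l(a)-2+4q_l\big).$$
This is continuous in $P$. Let $\mathcal B(P)$ be the set of $\nu$ such that every $\nu_l$ is supported on the maximizers of $h\mapsto Z_{l,h}(P)$.

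The correspondence $(\nu,P)\mapsto\mathcal B(P)\times\Gamma(\nu)$ acts on a product of finite-dimensional simplices. It has nonempty convex values and a closed graph, so it has a fixed point (Kakutani, 1941). At that point, (4) gives
$$\max_hZ_{l,h}=\sum_h\nu_l(h)Z_{l,h}=0\qquad\text{for every }l.$$
Finally, $\sigma_{l,h}(4q_l-2)=4w_{l,h}-2$ for either value of $h[l]$. Thus, whenever $w_{l,h}>0$,
$$0\ge Z_{l,h}=w_{l,h}\big(\sigma_{l,h}u_l(\mu_{l,h})-2+4w_{l,h}\big).\qquad\blacksquare$$

**Proof of Lemma 6** Fix $\gamma>0$. There is $\kappa>0$ such that, for all permitted $S$ and all $\mu$, any two answers within $\kappa$ of the minimum of $Q(\cdot,\mu)$ differ in $\phi(\cdot,\mu)$ by at most $1+\gamma$. Otherwise, a convergent sequence of counterexamples would contradict the hypothesis.

Choose $\theta>0$ such that $\theta\gamma$ and $\theta(\max\phi-\min\phi)$ are at most $\kappa$. Define
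$$Q_0(h)=Q(h)+\theta\gamma[\![h\ne\mathbf 0]\!],\qquad Q_1(h)=Q(h)-\theta\phi(h).$$
In problem $i\in\{0,1\}$, let $y$ be uniform on $\mathcal Y$ and let
$$c(h)=\frac{\|h-y\|_1}{2K}+\lambda\big(Q_i(h)-Q_i(y)\big).$$
For a sufficiently small $\lambda>0$, each step away from $y$ raises $c$ by an amount in $[0,1/K]$. The costs are thus normal and lie in $[0,1]$.

Up to constants, the risk is $\lambda Q_i$, and the expected cost of an answer $z$ is $\lambda Q_i(z,\mu)$. Here $\mu$ is the marginal distribution of the reference. This holds even if the reference depends on $y$, because the Hamming term is additive and $y$ is uniform.

In both problems, let the base learner return a minimizer $z$ of $Q_0(\cdot,\mu)$, using a fixed rule for ties. The prediction then has the same distribution in both.

In problem $0$, all answers are optimal. A reduction with ratio $\rho$ and additive term $\varepsilon$ must therefore predict $\mathbf 0$ with probability at least $1-\varepsilon/(\lambda\theta\gamma)$.

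In problem $1$, let $z'$ be an optimal answer. The answer $z$ is within $\theta\gamma$ of the minimum of $Q(\cdot,\mu)$, and $z'$ is within $\kappa$ of it. So $z$ has regret at most $\lambda\theta(1+2\gamma)$. Meanwhile, the prediction $\mathbf 0$ has regret at least $\lambda\theta(\phi(\mathbf 1)-\phi(\mathbf 0))$. Letting $\varepsilon\to0$ gives
$$\phi(\mathbf 1)-\phi(\mathbf 0)\le\rho(1+2\gamma),$$
and $\gamma>0$ was arbitrary. ■
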